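# A short proof of the separation criterion for best approximation by downward sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $I$ be finite and let $\mathbb R^I$ carry the max-norm. Martínez-Legaz, Rubinov and Singer proved that a point $a'$ of a closed downward set $A$ is nearest to $x\notin A$ if and only if an additive min-type function separates $A$ from the ball with centre $x$ and radius $\|x-a'\|$. We obtain both implications at once, without closedness, from one observation: the upward hull of an open ball is the positivity set of a min-type function. We then recover their separation criterion for closed downward sets and their formula for the distance to an intersection of such sets. For nonempty closed downward sets we also recover their half-space formula for the distance and their multiplicative separation theorem, the latter with a necessary correction.

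**Key words:** Abstract convex set; Best approximation; Downward set; Min-type function; Separation

## 1. Introduction

A nearest point in a convex set can be recognized by a hyperplane lying between the set and a ball. For nonconvex sets linear functions no longer suffice, but monotonicity can take the place of convexity. Rubinov and Singer [6] developed this idea for normal subsets of the nonnegative orthant. Martínez-Legaz, Rubinov and Singer [3] developed it for *downward* sets, that is, sets $A\subseteq\mathbb R^I$ such that $a\in A$ and $z\leqslant a$ imply $z\in A$. Here $I$ is finite, the norm is the max-norm, and linear functions are replaced by the *additive min-type functions* $\varphi(\cdot,l)$, where

$$\varphi(z,l):=\min_{i\in I}(z_i+l_i)\qquad(z,l\in\mathbb R^I).\tag{1.1}$$

We regard Theorem 9 of [3] as its main result. For a closed downward set $A$ and $x\notin A$, it says that $a'\in A$ is nearest to $x$ exactly when some $\varphi(\cdot,l)$ is nonpositive on $A$ and nonnegative on the ball about $x$ through $a'$. Moreover, $l=-a'$ can serve only if $a'$ is the least nearest point. Its companion, Theorem 8 of [3], identifies the closed downward sets as those which these functions separate from every outside point.

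In [3] the two directions of Theorem 9 have different proofs. Necessity uses the existence of a nearest point, the construction of the least one, the fact that it lies on the boundary of $A$, and a support lemma for boundary points. Sufficiency uses a truncation and two norm estimates. We shall replace all these steps by the following argument:

*A downward set misses an open ball if and only if it misses everything lying above a point of that ball, and the latter region has the form $\{z:\varphi(z,l)>0\}$.*

The complete proof consists of Proposition 1, Theorem 1 and Theorem 3 below. It uses no limit, no compactness and no outside result.

The statements and the separating vector come from [3], as does the remark that nonnegativity on the ball bounds $l$ from below (formula (8.5) there). Enlarging a set by the ordering cone before separating it is a standard device of vector optimization. Indeed, $-\varphi(\cdot,l)$ is a case of the functional used for nonconvex separation by Gerth and Weidner [2]; see also [8, Proposition 5]. Downward sets and min-type functions are studied further in [1, 7], and Mohebi and Rubinov [4, 5] carried the approximation theory to ordered normed spaces. What we contribute is the shorter derivation, which we compare with the earlier ones in Remark 1.

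Section 2 fixes the notation and computes the upward hull of a ball. Section 3 separates a downward set from a ball and from a point, and Section 4 characterizes best approximations. Sections 5 and 6 derive the two distance formulas and the multiplicative separation theorem of [3].

## 2. Preliminaries

Throughout, $I$ is a nonempty finite set, $\|x\|=\max_{i\in I}|x_i|$ and $\mathbf 1=(1,\dots,1)$. The order is coordinatewise, $\mathbb R^I_+=\{x:x\geqslant0\}$, and $x\gg0$ means that every $x_i$ is positive. For $0<r<+\infty$ we put

$$U(x,r)=\{y:\|y-x\|<r\},\qquad B(x,r)=\{y:\|y-x\|\leqslant r\}.$$

The least element of $B(x,r)$ is $x-r\mathbf 1$. For $A\subseteq\mathbb R^I$ we write

$$d_A(x)=\inf_{a\in A}\|x-a\|,\qquad P_A(x)=\{a\in A:\|x-a\|=d_A(x)\},$$

with $\inf\emptyset=+\infty$ and $\sup\emptyset=-\infty$. The function $\varphi$ is continuous and increasing in each argument, and

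$$\varphi(y,l)\geqslant0\iff y\geqslant-l.\tag{2.1}$$

**PROPOSITION 1.** *For $x\in\mathbb R^I$ and $0<r<+\infty$,*

$$U(x,r)+\mathbb R^I_+=\{z:\varphi(z,r\mathbf 1-x)>0\}.\tag{2.2}$$

*Proof.* Each side is the product of the intervals $(x_i-r,+\infty)$, $i\in I$. □

## 3. Duality: additive separation from a ball and from a point

**DEFINITION 1.** A vector $l\in\mathbb R^I$ *separates* $A$ from $B(x,r)$ if

$$\varphi(a,l)\leqslant0\leqslant\varphi(y,l)\qquad(a\in A,\ y\in B(x,r)).\tag{3.1}$$

**THEOREM 1.** *Let $A\subseteq\mathbb R^I$ be downward, $x\in\mathbb R^I$ and $0<r<+\infty$. The following conditions are equivalent:*

*1°. Some vector separates $A$ from $B(x,r)$.*

*2°. The vector $r\mathbf 1-x$ separates $A$ from $B(x,r)$.*

*3°. $r\leqslant d_A(x)$.*

*Proof.* By (2.1), the right half of (3.1) says that $l\geqslant r\mathbf 1-x$. The left half is preserved when $l$ decreases. Hence 1° and 2° both mean that $\varphi(\cdot,r\mathbf 1-x)\leqslant0$ on $A$. By (2.2), this means that $A$ misses $U(x,r)+\mathbb R^I_+$. As $A$ is downward, this happens exactly when $A$ misses $U(x,r)$, which is 3°. □

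Following [3], we call $A$ *closed along diagonal lines* if $\{t\in\mathbb R:x+t\mathbf 1\in A\}$ is closed for every $x\in\mathbb R^I$.

**THEOREM 2** ([3], Theorem 8). *For any $A\subseteq\mathbb R^I$, the following conditions are equivalent:*

*1°. $A$ is downward and closed.*

*2°. $A$ is downward and closed along diagonal lines.*

*3°. Every $x\notin A$ admits an $l$ with $\sup_{a\in A}\varphi(a,l)\leqslant0<\varphi(x,l)$.*

*4°. Every $x\notin A$ admits an $l$ with $\sup_{a\in A}\varphi(a,l)<\varphi(x,l)$.*

*Proof.* The implications 1° ⇒ 2° and 3° ⇒ 4° are immediate.

2° ⇒ 3°. Given $x\notin A$, choose $r>0$ with $x-r\mathbf 1\notin A$, as in [3]. Then $A$ misses $B(x,r)$, since it misses its least element. By Theorem 1, $l=r\mathbf 1-x$ satisfies $\varphi(\cdot,l)\leqslant0$ on $A$, while $\varphi(x,l)=r>0$.

4° ⇒ 1°. Condition 4° says that $A$ is the intersection, over all $l$, of the closed downward sets $\{z:\varphi(z,l)\leqslant\sup_{a\in A}\varphi(a,l)\}$. □

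## 4. Best approximations described by separation

We come to the main result. For closed $A$ it is Theorem 9 of [3].

**THEOREM 3.** *Let $A\subseteq\mathbb R^I$ be downward, $x\notin A$, $a'\in A$ and $r=\|x-a'\|$. Then $a'\in P_A(x)$ if and only if some $l\in\mathbb R^I$ separates $A$ from $B(x,r)$. If $l=-a'$ does so, then $a'$ is the least element of $P_A(x)$.*

*Proof.* We have $r>0$, and $a'\in P_A(x)$ means that $r\leqslant d_A(x)$. So the equivalence is Theorem 1. If $-a'$ separates, then $a'\in P_A(x)\subseteq B(x,r)$, and by (2.1) every $y\in B(x,r)$ satisfies $y\geqslant a'$. □

**REMARK 1.** The sufficiency argument of [3] can also be shortened by using the Lipschitz property of $\varphi(\cdot,l)$. From (3.1) one gets $r\leqslant\varphi(x,l)-\varphi(a,l)\leqslant\|x-a\|$ for all $a\in A$. As we recall it, this is the route taken in [4], where necessity still passes through the least nearest point and the boundary lemma; we have not rechecked that text. Identity (2.2) removes those two lemmas and the Lipschitz estimate together, because every step in the proof of Theorem 1 is reversible.

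**REMARK 2.** The simplification does not depend on finite dimension. Let $X\neq\{0\}$ be a real normed space ordered by a closed convex cone $K$, whose closed unit ball is the order interval $[-\mathbf 1,\mathbf 1]$ for some $\mathbf 1\in K$. Put $\varphi(z,l)=\sup\{t:t\mathbf 1\leqslant z+l\}$. Then (2.1) holds because $K$ is closed. Identity (2.2) holds with $K$ in place of $\mathbb R^I_+$, since each side consists of those $z$ for which $z\geqslant x-s\mathbf 1$ for some $s\in[0,r)$. Thus Theorems 1 and 3 hold in $X$, with the same proofs.

## 5. Two formulas for the distance

A *lower min-type half-space* [3] is a set of the form $\{z:\varphi(z,l)\leqslant0\}$. Let $\mathcal H$ be the family of these sets.

**THEOREM 4** ([3], Theorem 10). *If $A\subseteq\mathbb R^I$ is nonempty, closed and downward, and $x\notin A$, then*

$$d_A(x)=\max\{d_D(x):D\in\mathcal H,\ A\subseteq D\}.\tag{5.1}$$

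*Proof.* Put $r=d_A(x)\in(0,+\infty)$. Every $D\supseteq A$ has $d_D(x)\leqslant r$. The half-space $D=\{z:\varphi(z,r\mathbf 1-x)\leqslant0\}$ contains $A$ by Theorem 1 and misses $U(x,r)$ by (2.2), so it attains the value $r$. □

Nonemptiness, left implicit in [3], is needed for the maximum to be attained.

**THEOREM 5** ([3], Theorem 4). *Let $(A_t)_{t\in T}$ be a nonempty family of closed downward subsets of $\mathbb R^I$, with intersection $A$. Then*

$$d_A(x)=\sup_{t\in T}d_{A_t}(x)\qquad(x\in\mathbb R^I).\tag{5.2}$$

*Proof.* For a closed downward set $C$ and $0\leqslant r<+\infty$ we have, as in [3, Corollary 2],

$$d_C(x)\leqslant r\iff x-r\mathbf 1\in C.$$

Indeed, the implication from right to left is clear. If $x-r\mathbf 1\notin C$, then $x-s\mathbf 1\notin C$ for some $s>r$, so $C$ misses $B(x,s)$ and $d_C(x)>r$. Hence each side of (5.2) is at most $r$ exactly when $x-r\mathbf 1$ lies in every $A_t$. □

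## 6. From the additive case to the multiplicative case

For $m\gg0$ write $\langle m,z\rangle=\min_{i\in I}m_iz_i$. In [3] the next theorem is deduced from a separation result of [6] for normal sets. Here it follows from Theorem 1 by rescaling the coordinates.

**THEOREM 6** (cf. [3], Theorem 7). *For a nonempty set $A\subseteq\mathbb R^I$, the following conditions are equivalent:*

*1°. $A$ is downward and closed.*

*2°. For every $x\notin A$ the number $r=d_A(x)$ is positive, and there are $m\gg0$ and $\lambda>0$ with*

$$\langle m,a+\lambda\mathbf 1\rangle\leqslant1\leqslant\langle m,y+\lambda\mathbf 1\rangle\qquad(a\in A,\ y\in B(x,r)).\tag{6.1}$$

*3°. For every $x\notin A$ there are $m\gg0$ and $\lambda,r>0$ with*

$$\langle m,a+\lambda\mathbf 1\rangle\leqslant\langle m,y+\lambda\mathbf 1\rangle\qquad(a\in A,\ y\in B(x,r)).\tag{6.2}$$

*Proof.* 1° ⇒ 2°. We have $0<r<+\infty$, so Theorem 1 gives an $l$ satisfying (3.1). Take $\lambda>\max(0,\max_{i\in I}l_i)$ and $m_i=1/(\lambda-l_i)$. For every $z$,

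$$\langle m,z+\lambda\mathbf 1\rangle-1=\min_{i\in I}m_i(z_i+l_i),$$

and this number has the same sign as $\varphi(z,l)$. Thus (3.1) becomes (6.1).

The implication 2° ⇒ 3° is immediate.

3° ⇒ 1°. Given $x\notin A$, put $f(z)=\langle m,z+\lambda\mathbf 1\rangle$. The set $\{z:f(z)\leqslant f(x-r\mathbf 1)\}$ is closed and downward, contains $A$ by (6.2), and omits $x$. Hence $A$ is an intersection of closed downward sets. □

**REMARK 3.** The positivity of $d_A(x)$ in 2° is not stated in [3], and it cannot be dropped. The set $A=(-\infty,0)\subseteq\mathbb R$ is not closed, yet it satisfies (6.1) for every $x\notin A$, with $m=\lambda=1$ and $B(x,0)=\{x\}$. We exclude the empty set only because the radius in 2° would then be infinite; it satisfies 1° and 3° trivially.
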